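\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FCFS}{\mathrm{FCFS}}

\title{FCFS is asymptotically optimal among class-oblivious policies\\ for redundancy-$d$ with i.i.d.\ exponential copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cancel-on-complete redundancy systems with Poisson arrivals and i.i.d.\ exponential copies. We ask how well a scheduler can do if it ranks the jobs present without knowing their classes, that is, their sets of compatible servers. Such class-oblivious policies include FCFS, LCFS, ROS and PS, as well as centralized and history-dependent rules. We prove three results. (i) In the redundancy-$d$ model with $K$ identical servers, $d\ge2$ and load $\rho<1$, no class-oblivious policy improves on the mean response time of FCFS by more than $8/(K(1-\rho))$ mean service times. Hence FCFS is asymptotically optimal among these policies at every fixed load. (ii) Let identical servers be grouped in equal racks, and let each job send $d$ copies, choosing racks from an arbitrary distribution and servers uniformly within racks. As the racks grow, any balanced placement with FCFS is asymptotically optimal over all such placements and all class-oblivious policies. (iii) If the classes are totally ordered by inclusion, FCFS stochastically minimizes the number of jobs among class-oblivious policies, for any number of heterogeneous servers. Exact optimality fails for general topologies. From (iii) we obtain nested systems in which every class-oblivious policy is worse than least-redundant-first by a factor of at least $\sqrt K/12$.
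\end{abstract}

\noindent\textit{Key words:} scheduling, redundancy, FCFS, asymptotic optimality.

\section{Introduction}

In a redundancy system each job sends copies to several servers. Under cancel-on-complete ($c.o.c.$) redundancy it leaves as soon as one copy finishes. Most exact results for these systems assume independent and identically distributed (i.i.d.) exponential copies, served First-Come-First-Served (FCFS), because the stationary distribution then has a product form. In a single exponential queue the order of service does not affect the number of jobs. With redundancy it does, since the job that a server completes determines which other servers lose a copy.

It is therefore natural to ask whether FCFS is also the right discipline. Anton, Righter and Verloop \cite{ARV} distinguish class-oblivious policies, such as FCFS, Last-Come-First-Served (LCFS) and Random-Order-of-Service (ROS), from redundancy-aware policies, such as Least-Redundant-First (LRF). They conjecture that FCFS is, in some sense, the best policy that uses only positions in the queue \cite[Conjecture~4]{ARV}. The conjecture is stated for any topology and for i.i.d.\ New-Worse-than-Used (NWU) copies, which include exponential copies. They also ask how much is gained by redundancy awareness, and study this by simulation.

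Both questions call for a lower bound on all class-oblivious policies at once. We give such bounds for exponential copies and show that FCFS attains them, asymptotically in large balanced systems and exactly when the classes form a chain.

\subsection{Related work}

The product form under FCFS is due to Gardner et al.\ \cite{G16} and Bonald and Comte \cite{BC}. Gardner et al.\ \cite{Gd} compute the mean response time in the redundancy-$d$ model. Bonald et al.\ \cite{BCM} treat mixed degrees, groups of servers and nested systems. Shneer and Stolyar \cite{SS} prove asymptotic independence in the many-server limit under FCFS.

Much less is known about other disciplines. Anton et al.\ \cite{AAJV} prove that ROS and Processor Sharing (PS) are stable in the redundancy-$d$ model whenever the load is below one. The closest work to ours is that of Gast and Van Houdt \cite{GVH}. They develop many-server approximations for PS, limited PS, LCFS and FCFS, and find numerically that FCFS gives the shortest queues. They also find that their approximations are not asymptotically exact, and remark that the exact limit under PS appears hard to obtain. Our method does not need the limit of the competing policy.

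Existing optimality results concern other settings. Koole and Righter \cite{KR} show that full replication is optimal for NWU copies and a single class. Gardner et al.\ \cite{GLRF} prove that LRF is optimal among all policies in nested systems with exponential copies. In \cite{ARV}, FCFS is shown to be the best order \emph{within} a class for NWU copies, once priorities between classes are fixed. Cardinaels et al.\ \cite{CHT} prove complete resource pooling under FCFS for a fixed system without local bottlenecks, as its load tends to one. In \cite{CP2} they keep FCFS fixed and vary the placement of copies, conjecturing that uniform placement is best. We know of no earlier lower bound over scheduling policies that matches FCFS in the redundancy-$d$ model at a fixed load.

Three familiar ideas enter our proofs. Revealing the class of a job only as servers pass over it is standard in the analysis of FCFS matching \cite{AW}. The rule that a successful query must be accepted is that of query-commit matching \cite{Chen}. Sums of the $k$ largest queues are the classical tool for proving optimality of shortest-queue routing \cite{Win}.

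\subsection{Contributions}

Table~\ref{tab} lists the results. The main one is that in the redundancy-$d$ model no class-oblivious policy can remove more than $8\rho/(1-\rho)$ jobs from the mean under FCFS, however many servers there are (Theorem~\ref{th:d}). The total number of jobs is of order $K$. So, as $K\to\infty$, FCFS is at least as good as PS, ROS and LCFS, and as any centralized class-oblivious policy with unlimited memory. Changing the placement of copies between large racks does not help either (Theorem~\ref{th:rack}).

\begin{table}[ht]
\centering
\caption{Results for i.i.d.\ exponential copies. Optimality is among class-oblivious policies. The first two rows assume identical servers.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
\textbf{Model}&\textbf{Result}\\ \hline\hline
Redundancy-$d$&FCFS is within $8\rho/(1-\rho)$ jobs of optimal (Thm.~\ref{th:d})\\ \hline
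Large racks&Balanced placement with FCFS is asymptotically optimal (Thm.~\ref{th:rack})$^1$\\ \hline
Chain&FCFS is stochastically optimal (Thm.~\ref{th:chain})\\ \hline
Two overlapping classes&FCFS need not be exactly optimal (Ex.~\ref{ex:M})\\ \hline
A chain with $K$ servers&LRF beats the optimum by a factor $\ge\sqrt K/12$ (Cor.~\ref{cor:price})\\ \hline
\end{tabular}

\smallskip
{\footnotesize $^1$For the mean number of copies. Also for the mean number of jobs, under the conditions of Theorem~\ref{th:rack}(ii).}
\end{table}

The new ingredient is a conservation law. A class-oblivious scheduler can steer cancellations towards long queues only by learning which servers a job is not compatible with. It learns this only when servers pass over the job, and each such attempt may instead complete the job. This limits the rate at which \emph{any} such policy can cancel copies at the $k$ most loaded servers. The resulting constraints are convex in the ordered server loads and can be solved explicitly.

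Our results have two limits. We do not treat non-exponential NWU service times. We also do not cover rules that use the contents of a server's own queue, such as limited PS.

\section{Model description}

There are $K$ servers, $S=\{1,\dots,K\}$, with capacities $\mu_s$. Jobs arrive in a Poisson process of rate $\lambda$. Independently, each job has class $c\subseteq S$, $c\ne\emptyset$, with probability $p_c$, and sends one copy to each server in $c$. We call $|c|$ its degree and write
\[
\lambda_c=\lambda p_c,\qquad \Lambda(Z)=\sum_{c\subseteq Z}\lambda_c,\qquad \mu(Z)=\sum_{s\in Z}\mu_s .
\]
Copies are i.i.d.\ exponential with mean one, and all copies of a job are cancelled when one completes. Equivalently, server $s$ has a Poisson clock of rate $\mu_s$, and at each \emph{tick} the job in service at $s$, if any, departs.

The system starts empty. Under policy $\pi$, let $N^\pi(t)$ be the number of jobs and $Q^\pi(t)$ the number of copies. Put
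\[
\bar N^\pi=\liminf_{T\to\infty}\frac1T\int_0^T\E N^\pi(t)\,dt,
\]
and define $\bar Q^\pi$ likewise. For an ergodic system these are the steady-state means, and $\bar N^\pi/\lambda$ is the mean response time. We do not assume that $\pi$ has a steady state.

\begin{definition}\label{def}
A policy is class-oblivious if it can be described as follows. At each tick of a server $s$, the policy gives an ordered list of some or all of the jobs in the system. The first job on the list that has a copy at $s$ departs. If there is none, nothing happens. The list may depend on $s$, on an independent random seed, and on the history. The history consists of the arrival times and ticks so far, together with the identity, departure time and class of every job that has left.
\end{definition}

The definition allows preemption, idling and coordination between servers. It contains every rule that ranks jobs by their ages or by independent random marks.

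\begin{lemma}\label{lem:ex}
If each server uses FCFS, PS, ROS, or preemptive or non-preemptive LCFS, the resulting policy is class-oblivious.
\end{lemma}

\noindent\textit{Proof:} FCFS and preemptive LCFS sort all jobs by arrival time. PS draws a new uniformly random order at each tick.

For the non-preemptive rules, keep a list of all jobs for server $s$ and append arrivals at its end. When a job $j$ whose class contains $s$ departs, reorder the jobs behind $j$: youngest first for LCFS, and uniformly at random for ROS. Delete jobs as they depart. The first job on the list with a copy at $s$ is then always the one in service. Indeed, if $j$ was in service at $s$, all other jobs at $s$ were behind it, and the reordering selects the next one correctly. Otherwise the job in service was ahead of $j$ and is unaffected. \qed
\medskip

We use three known facts about FCFS. First, the sequence of classes in order of arrival is a Markov chain with invariant measure
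\begin{equation}\label{eq:pf}
(c_1,\dots,c_m)\mapsto\prod_{i=1}^m\frac{\lambda_{c_i}}{\mu(c_1\cup\dots\cup c_i)},
\end{equation}
and the system is stable when this measure is finite \cite{G16,BC}.

Second, in the \emph{redundancy-$d$ model} we have $\mu_s=1$ and $\lambda=\rho K$, and the class is a uniformly chosen set of $d$ servers. For $\rho<1$, by \cite{Gd} or \cite[Eq.~(17)]{BCM},
\begin{equation}\label{eq:d}
\bar N^{\FCFS}=\sum_{k=1}^K\frac{\rho_k}{1-\rho_k},\qquad \rho_k=\rho\binom{k-1}{d-1}\Big/\binom{K-1}{d-1}.
\end{equation}

Third, a \emph{chain} is a nested system whose classes satisfy $c_1\subset\dots\subset c_m$. The $N$-model is the smallest example. If $\Lambda(c_k)<\mu(c_k)$ for all $k$, the formulas for nested systems \cite{GLRF,BCM} give, with $c_0=\emptyset$,
\begin{equation}\label{eq:chain}
\bar N^{\FCFS}=\sum_{k=1}^m\left(\frac{\mu(c_k)}{\mu(c_k)-\Lambda(c_k)}-\frac{\mu(c_k)}{\mu(c_k)-\Lambda(c_{k-1})}\right).
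\end{equation}

\section{Comparison results for large systems}\label{sec:large}

We first consider uniform placement (Section~\ref{sec:d}) and then placement by racks (Section~\ref{sec:rack}). Both results come from the lower bound of Section~\ref{sec:lb}. Throughout this section $\mu_s=1$ and $\lambda=\rho K$ with $0<\rho<1$.

\subsection{The redundancy-$d$ model}\label{sec:d}

The following bound holds for all values of the parameters. Its proof is in Appendix~A.

\begin{theorem}\label{th:d}
Consider the redundancy-$d$ model with $2\le d\le K$, load $\rho<1$ and i.i.d.\ exponential copies. Every class-oblivious policy $\pi$ satisfies
\[
\bar N^\pi\ \ge\ \bar N^{\FCFS}-\frac{8\rho}{1-\rho}.
\]
\end{theorem}

Dividing by $\lambda$, the possible gain in mean response time is at most $8/(K(1-\rho))$. Since $\bar N^{\FCFS}\ge\sum_k\rho_k=\rho K/d$, we also have
\[
\bar N^\pi\ \ge\ \Big(1-\frac{8d}{K(1-\rho)}\Big)\bar N^{\FCFS}.
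\]
So FCFS is asymptotically optimal whenever $K(1-\rho)/d\to\infty$. This includes every fixed load and degree, and also loads that tend to one as $K$ grows.

\subsection{Rack-based placement and mixed degrees}\label{sec:rack}

A \emph{rack system} has $G$ racks of $n$ servers, so $K=Gn$, and its class distribution is invariant under permutations of the servers within each rack. In other words, a job draws from an arbitrary distribution how many copies go to each rack, and then picks servers uniformly within racks. The topology between racks is unrestricted. The redundancy-$d$ model has $G=1$.

Let $a_d$ be the probability of degree $d$, and let $a(y)=\sum_{d=1}^Da_dy^d$. The system is \emph{balanced} if, for each $d$, all servers receive copies of degree-$d$ jobs at the same rate, which is then $\rho da_d$. Define
\[
N^*=\int_0^1\frac{\rho a(y)}{y-\rho a(y)}\,dy,\qquad Q^*=\int_0^1\frac{\rho ya'(y)}{y-\rho a(y)}\,dy .
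\]

\begin{theorem}\label{th:rack}
Fix $\rho<1$ and the polynomial $a$. There is a constant $C=C(\rho,a)$ such that the following hold in every rack system with these parameters, i.i.d.\ exponential copies, $n\ge2$ and any number of racks.
\begin{enumerate}
\item[(i)] Every class-oblivious policy satisfies $\bar Q^\pi/K\ge Q^*-C(\log n)^2/n$.
\item[(ii)] Suppose that all jobs have the same degree, or that $G=1$ and $a/a'$ is concave on $(0,1]$. Then every class-oblivious policy satisfies $\bar N^\pi/K\ge N^*-C(\log n)^2/n$.
\item[(iii)] If the system is balanced, then FCFS is stable and
\[
|\bar Q^{\FCFS}/K-Q^*|\le C/\sqrt n,\qquad|\bar N^{\FCFS}/K-N^*|\le C/\sqrt n .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~A. Parts (i) and (ii) do not assume balance. For a fixed degree $d$, the smallest mean response time over all rack placements and all class-oblivious policies therefore converges, as $n\to\infty$, to
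\[
\frac{N^*}{\rho}=\sum_{i\ge1}\frac{\rho^{i-1}}{1+i(d-1)}.
\]
Every balanced placement attains this limit under FCFS.

The concavity condition holds whenever $a$ has only real zeros $-x_i\le0$, since then $a/a'=(\sum_i(y+x_i)^{-1})^{-1}$. This covers any mixture of two consecutive degrees.

For $d=2$ and $\rho=0.9$ we get $Q^*=2(\log10/0.9-1)\approx3.1169$. The simulations with $10^5$ servers in \cite[Table~2]{GVH} give mean queue lengths of $3.1171$ for FCFS, $3.3890$ for PS and $3.9415$ for LCFS.

\subsection{A lower bound for class-oblivious policies}\label{sec:lb}

Give each job $j$ a set $Z_j$ of servers that it may still be compatible with. On arrival $Z_j=S$. At a tick, server $s$ goes down the list, skips the jobs with $s\notin Z_j$, and \emph{examines} the others one at a time. If the examined job has a copy at $s$, it departs and the scan ends. Otherwise $s$ is deleted from $Z_j$ and the scan continues. The sets $Z_j$ are determined by the seed and the history. We write $Z-s$ for $Z\setminus\{s\}$. The next two lemmas hold for any topology and any capacities.

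\begin{lemma}\label{lem:post}
Given the seed, the history and the outcomes of the examinations so far, the classes of the jobs present are independent. Job $j$ has class $c\subseteq Z_j$ with probability $\lambda_c/\Lambda(Z_j)$.
\end{lemma}

\noindent\textit{Proof:} Fix the seed, the arrival times and the ticks, which are independent of the classes. A given sequence of outcomes occurs exactly when each departed job has its recorded class and each job $j$ still present has its class inside $Z_j$. Each of these conditions involves a single job. \qed
\medskip

An examination by $s$ of a job with set $Z$ thus succeeds with probability
\[
\alpha(s,Z)=1-\Lambda(Z-s)/\Lambda(Z).
\]
The conditional mean number of copies at $s$ is $F_s(t)=\sum_j\alpha(s,Z_j)$, which we call the \emph{load} of $s$. In particular $\E Q(t)=\sum_s\E F_s(t)$. The next lemma is the conservation law.

\begin{lemma}\label{lem:cons}
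Let $\Theta$ be a nonnegative nondecreasing function on the subsets of $S$. Charge $(\Theta(Z)-\Theta(Z-s))/\Lambda(Z)$ whenever a server $s$ examines a job with set $Z$. Under any class-oblivious policy, the expected total charge in $[0,T]$ is at most $T\Theta(S)$.
\end{lemma}

\noindent\textit{Proof:} The sum $\sum_j\Theta(Z_j)/\Lambda(Z_j)$ over the jobs present is nonnegative and starts at zero. An arrival adds $\Theta(S)/\lambda$. An examination fails with probability $\Lambda(Z-s)/\Lambda(Z)$, so it lowers the sum in conditional mean by at least the charge. Each job is examined at most $K$ times, so all terms are integrable. \qed
\medskip

In a rack system, let $F_{g,1}\ge\dots\ge F_{g,n}$ be the ordered loads in rack $g$, and put $F_{g,n+1}=0$. Let $\Lambda_k$ be the common value of $\Lambda(A)$ over the sets $A$ with exactly $k$ servers in each rack. Note that $\Lambda_k\le\lambda k/n=G\rho k$.

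Consider the sum over the racks of their $k$ largest loads. With a suitable $\Theta$, Lemma~\ref{lem:cons} shows that arrivals raise this sum faster than cancellations can lower it, by a margin of at least $\Lambda_k$. The servers concerned must remove the difference themselves. Up to a small error, a tick lowers a server's load by an exponential amount. This counts towards the sum only until the server drops to rank $k+1$. So the gaps between the ordered loads cannot be small on average, and adding up the gaps bounds the total load from below. The precise statement follows, and it is proved in Appendix~A.

\begin{proposition}\label{prop:key}
Consider a rack system and a class-oblivious policy $\pi$. Let $\Psi$ be a nonnegative nondecreasing set function with
\begin{equation}\label{eq:Psi}
\Psi(Z)-\Psi(Z-s)\ge\Lambda(Z)\,\alpha(s,Z)^2\qquad\text{whenever }s\in Z\text{ and }\Lambda(Z)>0 .
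\end{equation}
Put $\kappa=3\Psi(S)/(2G)$ and $r_k=\min\{k,\ k-\Lambda_k/G+\kappa\}$. Let $h_0=0,h_1,\dots,h_n$ be a nonnegative concave sequence, let $Y$ stand for $N$ or $Q$, and suppose that
\begin{equation}\label{eq:h}
\E Y(t)\ge\E\sum_{g=1}^G\sum_{k=1}^n(h_k-h_{k-1})F_{g,k}(t)\qquad\text{for all }t .
\end{equation}
Then $\bar Y^\pi\ge G\,J(r)$, where
\[
J(u)=\sum_{k=1}^nh_k\log\frac{1+u_{k-1}}{u_k},\qquad u_0=0 .
\]
\end{proposition}

\section{Stochastic comparison in finite systems}\label{sec:finite}

In a chain, a job that has been passed over is known to belong to one of the smaller classes. Under FCFS these are the oldest jobs, so FCFS imitates LRF without seeing any class. The next theorem says that no class-oblivious policy does this better. The proof is in Appendix~B.

\begin{theorem}\label{th:chain}
Consider a chain with heterogeneous server capacities and i.i.d.\ exponential copies. For every class-oblivious policy $\pi$,
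\[
\{N^{\FCFS}(t)\}_{t\ge0}\le_{st}\{N^\pi(t)\}_{t\ge0}.
\]
That is, the two processes can be coupled so that the inequality holds at all times.
\end{theorem}

This proves the exponential case of the conjecture of \cite{ARV} for chains and for the policies of Definition~\ref{def}. It does not extend to all topologies, even for the mean and for non-preemptive position-based rules, if servers may use different rules.

\begin{example}\label{ex:M}\textbf{Two overlapping classes.}
Take four unit servers and equally likely classes $A=\{1,2\}$ and $B=\{2,3,4\}$. Under $\pi$, server~1 uses non-preemptive LCFS and the others use FCFS. Let $\lambda\to0$ and couple a busy period of $\pi$ with one of FCFS.

Both are dominated by an M/M/1 busy period with service rate~2. Busy periods with five or more arrivals therefore contribute $O(\lambda^4)$ to the expected length and to the expected area under $N$.

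With at most four arrivals, the class sequences can come to differ in only one way. The system reaches $(A,A,B,A)$, the first job leaves, and the next tick is at server~1. This has probability $\frac12\cdot\frac\lambda4\cdot\frac\lambda4\cdot\frac\lambda8\cdot\frac12\cdot\frac14+O(\lambda^4)=\lambda^3/2048+O(\lambda^4)$. It leaves $(B,A)$ under FCFS and $(A,B)$ under $\pi$. Without further arrivals, the expected remaining areas are
\[
\tfrac12+\tfrac34\cdot\tfrac12+\tfrac14\cdot\tfrac13=\tfrac{23}{24}\qquad\text{and}\qquad\tfrac12+\tfrac12\cdot\tfrac13+\tfrac12\cdot\tfrac12=\tfrac{22}{24}.
\]
The expected lengths differ by $O(\lambda^3)$. Since $\bar N=\lambda\E(\text{area})/(1+\lambda\E(\text{length}))$, we get $\bar N^{\FCFS}-\bar N^\pi=\lambda^4/49152+O(\lambda^5)$. This is positive for small $\lambda$.
\end{example}

\section{The value of redundancy awareness}\label{sec:aware}

Section~5 of \cite{ARV} compares redundancy-aware policies with FCFS and ROS in two-server simulations. Theorem~\ref{th:chain} lets us compare LRF with all class-oblivious policies at once. The gain is unbounded, even for exponential copies. Here LRF is preemptive and serves jobs of equal degree in FCFS order. The proof is in Appendix~B.

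\begin{corollary}\label{cor:price}
Let $K=L^2$ for an integer $L\ge2$. Consider $K$ unit servers with i.i.d.\ exponential copies, where each class $\{1,\dots,k\}$, $2\le k\le K$, arrives at rate one. Every class-oblivious policy has $\bar N^\pi\ge K^2/4$, whereas $\bar N^{\rm LRF}\le3K^{3/2}$.
\end{corollary}

Awareness also helps in large symmetric systems, so obliviousness cannot be dropped from Theorem~\ref{th:rack}(ii).

\begin{example}\textbf{Degrees one and two.}
Let $G=1$, and let jobs of degrees one and two arrive at rates $\sigma K$ and $\eta K$. Fix $\sigma\in(0,1)$ and let $\eta$ be small. Theorem~\ref{th:rack}(ii) applies, and by convexity
\[
N^*=\int_0^1\frac{\sigma+\eta y}{1-\sigma-\eta y}\,dy\ge\frac\sigma{1-\sigma}+\frac{\eta}{2(1-\sigma)^2}.
\]
Under LRF the degree-one jobs form independent M/M/1 queues. Let $B_s$ be the time, from stationarity, until a tick of server $s$ finds no such job. Then $\E B_s=(1-\sigma)^{-2}$.

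Suppressing cancellations can only enlarge each server's queue, which becomes a priority M/M/1 queue of load $\sigma+2\eta$. As $\eta\to0$, response times in these queues have bounded second moments, and the probability of finding a degree-two copy there tends to zero. By Little's law, uniformly in $K$,
\[
\bar N^{\rm LRF}/K\le\frac\sigma{1-\sigma}+\eta\,\E\min(B_1,B_2)+o(\eta).
\]
The variable $B_s$ is the killing time of a stationary reversible chain. By the spectral theorem it is exponential with a random rate $R_s$. This rate is not constant, since $\E R_s=1-\sigma\ne1/\E B_s$. Hence
\[
\E\min(B_1,B_2)=\E\frac1{R_1+R_2}<\frac14\E\Big(\frac1{R_1}+\frac1{R_2}\Big)=\frac1{2(1-\sigma)^2}.
\]
For small $\eta$ and large $K$, LRF therefore beats every class-oblivious policy by a number of jobs proportional to $K$.
\end{example}

\section{Conclusions}

With i.i.d.\ exponential copies, the known formulas for FCFS also describe the best that class-oblivious scheduling can do. This holds exactly in chains, and up to a bounded number of jobs in the redundancy-$d$ model at a fixed load. In these systems a first-order improvement on FCFS requires information about where the copies of the jobs present are. It remains open whether FCFS stays asymptotically optimal among non-preemptive class-oblivious policies for other NWU service times, and how much a server can gain from observing its own queue length.

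\section*{Appendix}
\subsection*{A: Proofs of Section~\ref{sec:large}}

\noindent\textbf{Proof of Proposition~\ref{prop:key}:}
Fix $k\in\{1,\dots,n\}$. Let $\mathcal A_k$ be the family of sets with at most $k$ servers in each rack. Write $F(A)=\sum_{s\in A}F_s$, and define
\[
V=\max_{A\in\mathcal A_k}F(A)=\sum_g\sum_{i\le k}F_{g,i},\qquad
\Phi(Z)=\max_{A\in\mathcal A_k}\ \sum_{c\subseteq Z}\lambda_c\big(|c\cap A|-\one\{c\subseteq A\}\big).
\]
Each summand in $\Phi$ is nonnegative and nondecreasing in $A$. So $\Phi$ is nonnegative and nondecreasing. By symmetry within racks, the maximum defining $\Phi(Z)$ is attained by \emph{every} $A\subseteq Z$ that has $\min\{k,|Z\cap g|\}$ servers in each rack $g$.

\medskip\noindent\emph{Step 1: arrivals.}
Let $\beta_g=\sum_{c\ni s}\lambda_c$ for $s$ in rack $g$. An arrival raises every load in rack $g$ by $\beta_g/\lambda$. Arrivals therefore raise $V$ at mean rate
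\begin{equation}\label{eq:arr}
k\sum_g\beta_g=\Phi(S)+\Lambda_k .
\end{equation}

\medskip\noindent\emph{Step 2: cancellations.}
Let $B\in\mathcal A_k$, and let a server $s\notin B$ examine a job with set $Z$. By Lemma~\ref{lem:post}, the job's contribution to $F(B)$ is the conditional mean of $|c\cap B|$. After the examination, its expected contribution is the conditional mean of $|c\cap B|\one\{s\notin c\}$. The expected decrease of $F(B)$ is thus the left side of
\begin{equation}\label{eq:canc}
\frac1{\Lambda(Z)}\sum_{c:\,s\in c\subseteq Z}\lambda_c|c\cap B|\ \le\ \frac{\Phi(Z)-\Phi(Z-s)}{\Lambda(Z)} .
\end{equation}
To prove the inequality, enlarge $B\cap Z$ to a set $A\subseteq Z-s$ that attains $\Phi(Z-s)$, and use this $A$ in the definition of $\Phi(Z)$. The additional classes contain $s$, so none of them lies inside $A$. They contribute $\sum_{s\in c\subseteq Z}\lambda_c|c\cap A|$, which is at least the sum in \eqref{eq:canc}.

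\medskip\noindent\emph{Step 3: a server's own service.}
Consider a tick of server $s$. Let $s'$ be another server in the same rack, or a dummy server whose load is always zero. Let $x$ and $x'$ be the values of $F_s-F_{s'}$ before and after the tick. Put $\chi(x)=x-1+e^{-x}$ for $x\ge0$ and $\chi(x)=0$ for $x<0$. We claim that, conditionally on the past,
\begin{equation}\label{eq:own}
\E(x')^+\ \ge\ \chi(x)-\tfrac32\,\E\sum\alpha(s,Z)^2,
\end{equation}
where the sum runs over the examinations made during the tick.

Both $\chi$ and $\chi'$ are nondecreasing and 1-Lipschitz, and $\chi'(z)=z^+-\chi(z)$. Consider one examination, with success probability $\alpha=\alpha(s,Z)$, and let $z$ be the current value of $F_s-F_{s'}$. Whatever the outcome, $F_s$ falls by $\alpha$. On success $F_{s'}$ does not rise. Let $\delta\ge0$ be the amount, if any, by which it rises on failure.

If $s'\notin Z$ then $\delta=0$. If $s'\in Z$ then $\alpha(s',Z)=\alpha$ by symmetry. Also $(1-\alpha)\alpha(s',Z-s)\le\alpha(s',Z)$, since the left side is the conditional probability that the class contains $s'$ but not $s$. In both cases $(1-\alpha)\delta\le\alpha^2$. Therefore
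\[
\alpha(z-\alpha)^++(1-\alpha)\chi(z-\alpha-\delta)\ \ge\ \chi(z-\alpha)+\alpha\chi'(z-\alpha)-\alpha^2\ \ge\ \chi(z)-\tfrac32\alpha^2 .
\]
Now follow the quantity that equals $\chi(F_s-F_{s'})$ while the scan continues and $(F_s-F_{s'})^+$ once it has ended. Each examination lowers it in conditional mean by at most $\frac32\alpha^2$. Reaching the end of the list does not lower it, because $\chi(z)\le z^+$. This proves \eqref{eq:own}.

\medskip\noindent\emph{Step 4: balance of $V$.}
Just before a tick of $s$, rank the servers of each rack by load, breaking ties by index. Let $A$ consist of the top $k$ servers of each rack, and let $s$ have rank $i$ in rack $g$.

If $i>k$, take $B=A$. Then $V=F(B)$ before the tick and $V\ge F(B)$ after it.

If $i\le k$, let $s'$ be the server of rank $k+1$ in rack $g$, or the dummy if $k=n$. Let $B$ be $A$ with $s$ replaced by $s'$. Before the tick, $V=F(B)+x$ with $x=F_{g,i}-F_{g,k+1}\ge0$. After it, $V\ge\max\{F(A),F(B)\}=F(B)+(x')^+$.

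In both cases $s\notin B$. Apply \eqref{eq:canc}, \eqref{eq:own} and \eqref{eq:Psi}, and note that $x-\chi(x)=1-e^{-x}$. The expected decrease of $V$ at the tick is at most
\[
\one\{i\le k\}\big(1-e^{-(F_{g,i}-F_{g,k+1})}\big)
\]
plus the expected charge of Lemma~\ref{lem:cons} with $\Theta=\Phi+\frac32\Psi$. Each clock has rate one. Summing over $[0,T]$ and using \eqref{eq:arr} and Lemma~\ref{lem:cons}, the terms $\Phi(S)$ cancel:
\begin{equation}\label{eq:bal}
\E V(T)\ \ge\ T(\Lambda_k-G\kappa)-\int_0^T\E\sum_g\sum_{i\le k}\big(1-e^{-(F_{g,i}(t)-F_{g,k+1}(t))}\big)\,dt .
\end{equation}

\medskip\noindent\emph{Step 5: convexity.}
We may assume $\bar Y^\pi<\infty$. Let $T\to\infty$ along a sequence that attains the lower limit. Since $N\le Y$, we have $\int_0^T\E N(t)\,dt=O(T)$. Also $\E N(t)\ge\E N(T)-\lambda(T-t)$ and $\E N(T)\le\lambda T$, so this integral is at least $(\E N(T))^2/(2\lambda)$. Hence $\E V(T)\le K\,\E N(T)=o(T)$.

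Define
\[
f_i=\frac1{GT}\int_0^T\sum_g\E F_{g,i}(t)\,dt,\qquad u_k=\sum_{i\le k}e^{-(f_i-f_{k+1})} .
\]
Since $f_1\ge\dots\ge f_{n+1}=0$, we have $0<u_k\le k$. Jensen's inequality and \eqref{eq:bal} give $u_k\le k-\Lambda_k/G+\kappa+o(1)$. Thus $u_k\le r_k+o(1)$ for every $k$.

By definition $u_k=(1+u_{k-1})e^{-(f_k-f_{k+1})}$. So \eqref{eq:h} and summation by parts give
\[
\frac1{GT}\int_0^T\E Y(t)\,dt\ \ge\ \sum_kh_k(f_k-f_{k+1})=J(u).
\]
With the convention $h_{n+1}=0$,
\begin{equation}\label{eq:der}
\frac{\partial J}{\partial u_k}=\frac{h_{k+1}}{1+u_k}-\frac{h_k}{u_k}\le0\qquad\text{for }0<u_k\le k,
\end{equation}
because $h_k/k$ is nonincreasing. As $r_k>0$, it follows that $J(u)\ge J(r)-o(1)$. \qed

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:d}:}
Here $G=1$, $n=K$ and $\Lambda_k=k\rho_k$. For $s\in Z$ and $|Z|\ge d$ we have $\alpha(s,Z)=d/|Z|$. Put $\rho_0=0$. From \eqref{eq:d}, $\rho_1=0$ and $\rho_k-\rho_{k-1}=(d-1)\rho_k/(k-1)$ for $k\ge2$. Hence $\rho_k/k\le(\rho_k-\rho_{k-1})/(d-1)$, and telescoping gives
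\begin{equation}\label{eq:tel}
\sum_{k=1}^K\frac{\rho_k}k\le\frac\rho{d-1},\qquad\sum_{k=1}^K\omega_k\le\frac{\rho}{(d-1)(1-\rho)},\quad\text{where }\omega_k=\frac{\rho_k}{k(1-\rho_k)(1-\rho_{k-1})}.
\end{equation}
The function $\Psi(Z)=d^2\sum_{k\le|Z|}\rho_k/k$ satisfies \eqref{eq:Psi}, and gives $\kappa\le3d^2\rho/(2(d-1))$. Since $Q=dN$, condition \eqref{eq:h} holds for $Y=N$ and $h_k=k/d$. So $\bar N^\pi\ge J(r)$.

Put $e_k=k(1-\rho_k)$. Then $e_k\le r_k\le\min\{k,e_k+\kappa\}$ and $1+e_{k-1}\ge k(1-\rho_{k-1})$. For $k<K$ and $e_k\le u_k\le k$, \eqref{eq:der} gives
\[
\Big|\frac{\partial J}{\partial u_k}\Big|=\frac{k-u_k}{d\,u_k(1+u_k)}\le\frac{\rho_k}{d(k+1)(1-\rho_k)^2}\le\frac{\omega_{k+1}}d .
\]
For $k=K$ the corresponding bound is $1/(d(1-\rho))$. By \eqref{eq:tel}, these bounds sum to at most $1/((d-1)(1-\rho))$. Therefore
\[
J(e)-J(r)\le\frac32\Big(\frac d{d-1}\Big)^2\frac\rho{1-\rho}\le\frac{6\rho}{1-\rho}.
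\]

Next, $(1+e_{k-1})/e_k=1+\gamma_k$, where $\gamma_k=(\Lambda_k-\Lambda_{k-1})/e_k=d\rho_k/e_k$. By \eqref{eq:d}, $\sum_kh_k\gamma_k=\bar N^{\FCFS}$. Using $\gamma-\log(1+\gamma)\le\gamma^2/(1+\gamma)$, we get
\[
\bar N^{\FCFS}-J(e)\le\sum_k\frac{\rho_k}{1-\rho_k}\cdot\frac{d\rho_k}{1+e_{k-1}}\le d\sum_k\omega_k\le\frac{2\rho}{1-\rho}.
\]
Adding the last two displays proves the theorem. \qed

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:rack}:}
Implied constants depend only on $\rho$ and $a$.

\medskip\noindent\emph{Parts (i) and (ii).}
For $s\in Z\cap g$, symmetry gives $\alpha(s,Z)\le D/|Z\cap g|$. Also $\Lambda(Z)\alpha(s,Z)\le\beta_g$. Hence
\[
\Psi(Z)=D\sum_g\beta_g\sum_{i=1}^{|Z\cap g|}\frac1i
\]
satisfies \eqref{eq:Psi}. Since $n\sum_g\beta_g\le D\lambda$, we get $\kappa=O(\log n)$.

We take $h_k=nh(k/n)$ for a concave function $h$. For (i), let $h(y)=y$, so that \eqref{eq:h} holds with equality for $Y=Q$. If all degrees equal $d$, then $Q=dN$ and $Q^*=dN^*$, so (ii) follows from (i).

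In the other case of (ii), let $h=a/a'$, with $h(0)=0$. We check \eqref{eq:h} for $Y=N$. Take a job with $|Z|=m$, put $y=m/n$, and let $\alpha$ be the common value of $\alpha(s,Z)$ for $s\in Z$. The increments $h_k-h_{k-1}$ are nonincreasing, so the job contributes at most $\alpha h_m$ to the sum in \eqref{eq:h}. Now $m\alpha$ is the mean of $d$ under the weights $a_d\binom md/\binom nd$. The factor $\binom md/\binom nd$, divided by $y^d$, is nonincreasing in $d$. So $m\alpha$ is at most the mean of $d$ under the weights $a_dy^d$, which is $ya'(y)/a(y)=m/h_m$. Each job thus contributes at most one.

It remains to estimate $J(r)$. For both choices of $h$, the function $h(y)/y$ is smooth on $[0,1]$ and at most one. Put $e_k=k-n\rho a(k/n)$, so that $(1-\rho)k\le e_k\le k$.

Fix a set with $k$ servers in each rack, and condition on the number of copies that a job of degree $d$ sends to each rack. The probability that its class lies in the set is a product of $d$ factors $(k-i)^+/(n-i)$ with $0\le i<D$. It is therefore at least $(k/n)^d-D^2/n$. This gives $r_k\le\min\{k,\ e_k+D^2+\kappa\}$.

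For $e_k\le u_k\le k$ and $k<n$,
\[
\frac{\partial J}{\partial u_k}=\frac{h_{k+1}-h_k}{1+u_k}-\frac{h_k}{u_k(1+u_k)}=O(1/k),
\]
and for $k=n$ the derivative is $O(1)$. Together with the monotonicity \eqref{eq:der}, this yields $J(r)\ge J(e)-O((\log n)^2)$.

Finally, $(1+e_{k-1})/e_k=1+\gamma_k$, where $0\le\gamma_k=\rho\,(a'(k/n)+O(1/n))/e_k=O(1/k)$. So
\[
J(e)=\sum_kh_k\gamma_k+O(\log n)=n\int_0^1\frac{\rho\,h(y)a'(y)}{y-\rho a(y)}\,dy+O(\log n),
\]
because the integrand is smooth on $[0,1]$. The integral equals $Q^*$ for $h(y)=y$ and $N^*$ for $h=a/a'$. Proposition~\ref{prop:key} now gives (i) and (ii).

\medskip\noindent\emph{Part (iii).}
Let $v(d)=1$ if $Y=N$, and $v(d)=d$ if $Y=Q$. Put
\[
\lambda_c^\theta=\lambda_ce^{\theta v(|c|)},\qquad a_\theta(y)=\sum_da_de^{\theta v(d)}y^d,\qquad\xi(\theta)=-\int_0^1\log\Big(1-\frac{\rho a_\theta(y)}y\Big)dy .
\]
Fix $\theta_0>0$ with $\rho a_{\theta_0}(1)<1$, and let $|\theta|\le\theta_0$. Let $M(\theta)$ be the total mass of \eqref{eq:pf} with rates $\lambda_c^\theta$. We show that
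\begin{equation}\label{eq:sand}
\xi(\theta)\le K^{-1}\log M(\theta)\le\xi(\theta)+O(1/n).
\end{equation}

Let $W_s$, $s\in S$, be i.i.d.\ exponential with mean one, and put
\[
H(W)=\sum_c\lambda_c^\theta\min_{s\in c}W_s=\int_0^\infty\sum_c\lambda_c^\theta\,\one\{W_s>x\text{ for all }s\in c\}\,dx .
\]
Write $H^m/m!$ as an integral over $x_1>\dots>x_m>x_{m+1}=0$. The probability that $W_s>x_i$ for all $i$ and all $s\in c_i$ is $\exp(-\sum_i|c_1\cup\dots\cup c_i|(x_i-x_{i+1}))$. Integrating shows that $\E H^m/m!$ is the mass of the states with $m$ jobs. Hence $M(\theta)=\E e^{H(W)}$.

For the upper bound, let $A\subseteq S$, and let $y_s$ be the fraction of the rack of $s$ that lies in $A$. Sampling without replacement, the arithmetic--geometric mean inequality and balance give, in turn,
\[
\sum_{c\subseteq A}\lambda^\theta_c\le\sum_c\lambda_c^\theta\prod_{s\in c}y_s\le\sum_c\frac{\lambda_c^\theta}{|c|}\sum_{s\in c}y_s^{|c|}=\rho\sum_sa_\theta(y_s).
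\]
Apply this to $A=\{s:W_s>x\}$. The interval of $x$ on which exactly $k$ variables of a given rack exceed $x$ has an exponential length with rate $k$. These lengths are independent over $k$ and over racks. So
\[
M(\theta)\le\prod_{k=1}^n\Big(1-\frac{\rho a_\theta(k/n)}{k/n}\Big)^{-G},
\]
and comparing the Riemann sum with the integral gives the upper bound in \eqref{eq:sand}.

For the lower bound, put $b(y)=y-\rho a_\theta(y)$. Let $\widetilde W_s$ be i.i.d.\ with tail function $z$, where $z'=-b(z)$ and $z(0)=1$. Their density is $b(z(x))$. A change of measure, Jensen's inequality and the substitution $y=z(x)$ give
\begin{align*}
\log M(\theta)&\ge\E H(\widetilde W)-K\,\E\big[\widetilde W_1+\log b(z(\widetilde W_1))\big]\\
&=K\int_0^1\Big(\frac{\rho a_\theta(y)}{b(y)}-\frac y{b(y)}-\log b(y)\Big)dy=K\xi(\theta).
\end{align*}
The last step uses $\int_0^1\log y\,dy=-1$. This proves \eqref{eq:sand}.

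In particular $M(0)<\infty$, so FCFS is stable, and in steady state $\E e^{\theta Y}=M(\theta)/M(0)$. The function $\log M$ is convex, with derivative $\E Y$ at zero. Bounding this derivative by the difference quotients at $\pm\theta_0/\sqrt n$ and using \eqref{eq:sand}, we get $\E Y/K=\xi'(0)+O(1/\sqrt n)$. Finally, $\xi'(0)$ equals $N^*$ or $Q^*$, according to the choice of $v$. \qed

\subsection*{B: Proofs of Sections~\ref{sec:finite} and~\ref{sec:aware}}

\noindent\textbf{Proof of Theorem~\ref{th:chain}:}
Let the classes with positive probability be $c_1\subset\dots\subset c_m$, and say that a job of class $c_k$ has \emph{level} $k$. Server $s$ is compatible with the levels from some $\ell(s)$ upwards. Call a job \emph{free} if no older job of the same or a higher level is present. Call a schedule \emph{orderly} if at each tick it removes either nothing or one free job that is compatible with the server. FCFS is orderly. We first reduce $\pi$ to an orderly schedule, and then show that FCFS is the best orderly schedule on every sample path.

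\medskip\noindent\emph{Reduction.}
The set $Z_j$ amounts to an upper bound $u$ on the level of job $j$. Split an examination by $s$ into tests at levels $u,u-1,\dots,\ell(s)$, stopping at the first success. The test at level $k$ asks whether the level is exactly $k$. By Lemma~\ref{lem:post}, given the past it succeeds with probability $\eta_k=p_{c_k}/(p_{c_1}+\dots+p_{c_k})$. The seed, arrival times, ticks and test outcomes determine the history of $\pi$.

Let $x_1,x_2,\dots$ be the levels of the successive arrivals to the FCFS system. Let $i_k(r)$ be the index of the $r$-th term that is at most $k$. The variables $\zeta_{k,r}=\one\{x_{i_k(r)}=k\}$ are independent Bernoulli variables with means $\eta_k$. This follows by downward induction on $k$: in an i.i.d.\ sequence, the positions of the top value are independent of the subsequence of the other values, which is again i.i.d.

Run $\pi$ with the same arrival times and ticks as FCFS, and answer its $r$-th test at level $k$ by $\zeta_{k,r}$. This gives $N^\pi$ its correct law. Define a schedule for the jobs $x_1,x_2,\dots$ by removing job $i_k(r)$ when that test succeeds. This job has level $k\ge\ell(s)$, so it is compatible with the server.

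Let $P_k=i_k(r)$ when $r$ tests have been made at level $k$, with $i_k(0)=0$. A job is tested at level $k<m$ only after failing at level $k+1$. The number of such failures equals the number of $i\le P_{k+1}$ with $x_i\le k$. Hence $P_1\le\dots\le P_m$, and $P_m$ is at most the number of arrivals. The level-$k$ jobs removed so far are exactly those with index at most $P_k$. So each job has arrived and is free when it is removed. The schedule is orderly, and it holds $N^\pi(t)$ jobs at time $t$.

\medskip\noindent\emph{Interchange.}
Fix a sample path, a finite horizon and an orderly schedule $\sigma$. At the first tick where $\sigma$ differs from FCFS, FCFS removes some job $x$. We build an orderly schedule $\sigma'$ that agrees with $\sigma$ before this tick, removes $x$ at it, and never holds more jobs than $\sigma$.

If $\sigma$ removes nothing at this tick, let $\sigma'$ copy $\sigma$ afterwards and skip the removal of $x$.

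Otherwise $\sigma$ removes a younger job $y$. Since $y$ is free, its level exceeds that of $x$. The following then holds:
\begin{quote}
The two schedules hold the same jobs, except that $\sigma$ holds $x$ and $\sigma'$ holds $y$. Job $y$ is free under $\sigma'$, is younger than $x$, and has a higher level than $x$.
\end{quote}
Arrivals preserve this property, and $\sigma'$ removes nothing when $\sigma$ removes nothing. Three cases remain.
\begin{itemize}
\item $\sigma$ removes $x$. Then $\sigma'$ removes $y$, which is compatible because its level is higher. The schedules agree from then on.
\item $\sigma$ removes $z\ne x$, and $z$ is free under $\sigma'$. Then $\sigma'$ also removes $z$.
\item $\sigma$ removes $z\neq x$, and $z$ is not free under $\sigma'$. Only $y$ can be the cause, so $y$ is older than $z$ and its level is at least that of $z$. Then $\sigma'$ removes $y$. Now $z$ is free under $\sigma'$ and younger than $x$. Its level exceeds that of $x$, because it was free under $\sigma$. So the property holds with $z$ in place of $y$.
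\end{itemize}
Finitely many such interchanges turn $\sigma$ into FCFS up to the horizon. Hence $N^{\FCFS}(t)\le N^\pi(t)$ for all $t$ in this coupling. \qed

\bigskip\noindent\textbf{Proof of Corollary~\ref{cor:price}:}
By Theorem~\ref{th:chain} and \eqref{eq:chain}, $\bar N^\pi\ge\bar N^{\FCFS}=\sum_{k=2}^Kk/2\ge K^2/4$.

In a nested system with i.i.d.\ exponential copies, LRF stochastically minimizes the number of jobs among all non-anticipating policies (\cite{GLRF}; see also \cite[Proposition~2]{ARV}). It therefore suffices to find one policy with mean at most $3K^{3/2}$.

Divide the servers into $L$ consecutive blocks of size $L$. Put $\phi_i=1-(i-1)/(2L)$ for $i\le L$, and $\phi_{L+1}=0$. Serve a job of class $\{1,\dots,k\}$ only on its compatible servers in the block that contains $k$, with one exception. If $k$ is the first server of block $i\ge2$, then with probability $\phi_i$ serve the job on all servers of block $i-1$ instead. Use FCFS within each block.

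Each block is then a chain with Poisson input. For $j<L$, the jobs confined to the first $j$ servers of block $i$ arrive at rate $j-\phi_i\le j-\frac12$. The whole block receives jobs at rate $L-\phi_i+\phi_{i+1}\le L-1/(2L)$. By \eqref{eq:chain}, its mean number of jobs is at most $\sum_{j<L}2j+2L^2\le3L^2$. Summing over the blocks gives $3L^3=3K^{3/2}$. \qed

\end{document}
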